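# ADDITIVE PENALTIES FOR BOUNDED STOCHASTIC CONSTRAINTS: AN ENTROPIC LIMIT THEOREM AND A CLASSIFICATION UNDER IMPLICATION IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Key Words**

Stochastic Programming, Penalty Functions, Relative Entropy, Large Deviations, Comparison of Experiments, Duality, Risk Sharing.

## ABSTRACT

We study penalties for finite systems of bounded stochastic constraints which are additive over independent systems and finite on one coin-toss constraint. If such a penalty respects implication in the mean, then on regular systems (a Slater condition) it is a multiple of a *weighted entropic penalty*. If it is also closed and positive on the coin toss, the formula holds on all systems. No convexity, divergence form or Lagrangian form is assumed. If the penalty respects only almost sure implication, as joint chance constraints do, the same formula gives its growth rate on sums of independent copies of a regular system.

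The weighted penalties are ordered by a Blackwell-type order on statistical experiments. Ben-Tal's entropic penalty is the largest, and one further test constraint identifies it among them. For convex programs with a bounded random right-hand side and a Slater point, each weighted penalty has as its dual a risk-sharing problem among agents with constant risk aversion. Finally, the exact classification is shown to fail if implication in the mean is weakened to almost sure implication, even for penalties which vanish exactly on the systems feasible in the mean.

## INTRODUCTION

A program with stochastic constraints,

$$\text{(SP)}\qquad \inf\{g_0(x): g(x,b)\ge a\},$$

acquires a meaning once we decide how to charge for the random slack $X=g(x,b)-a$. Ben-Tal [2] proposed to minimize $g_0(x)+pP_E(X)$. His *entropic penalty* $P_E(X)$ is the least relative entropy needed to move the law of $X$ to a law with nonnegative mean. He supported this choice by its properties. It is additive over independent constraints and convex in a random right-hand side, and the resulting dual problem maximizes an exponential expected utility.

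This leaves open how much of the theory comes from choosing relative entropy, and how much is forced. We answer the question for bounded slacks. We start from an arbitrary functional $\Pi$ of the law of $X$ and require three things:

* the penalties of independent systems add;
* a constraint which holds with probability $1/2$ has a finite penalty;
* a system implied by another one does not cost more.

The answer involves probability densities $R=(R_0,R_1,R_2,\dots)$ on an auxiliary space $(T,\lambda)$, and the *weighted entropic penalty*

$$P_R(X)=\inf_U\Big\{\int R_0(t)\,P_E(X-U(t))\,d\lambda(t):\ \int R_jU\,d\lambda\ge0,\ \ j\ge1\Big\}.$$

Here $U(t)$ ranges over the convex hull of the support of $X$. Thus the law of $X$ may be altered differently in each state $t$. The entropy is paid under $R_0$, and feasibility in the mean is checked under every other $R_j$. A one-point space gives $P_E$.

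The axioms are stated in Chap. 1, and $P_R$ is studied in Chap. 2. The two main results are in Chap. 3. When implication is understood almost surely, Theorem 1 gives one pair $(p,R)$ such that

$$\lim_{n\to\infty}\frac1n\,\Pi(X_1+\dots+X_n)=pP_R(X)$$

for independent copies of every regular system $X$, in every dimension. When implication is understood in the mean, Theorem 2 gives $\Pi=pP_R$ on regular systems. The equality holds on all systems if $\Pi$ is closed and positive on the coin toss. So relative entropy and convexity in the right-hand side both follow from the three requirements.

Chap. 4 determines when $P_R\le P_{R'}$, and hence when two weightings give the same penalty. It also characterizes $P_E$, and shows that two penalties can agree on all single constraints and differ on systems. In Chap. 5 we find the dual decision-maker for convex right-hand side programs with a Slater point. It is a syndicate of agents with constant risk aversion and restricted sharing rules. Chap. 6 shows that implication in the mean is needed in Theorem 2. Unbounded slacks, such as the Normal examples of [2], are not treated.

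Ben-Tal and Teboulle [3], [4] constructed other penalties from utilities and $\phi$-divergences. Characterizations of relative entropy, for instance by the chain rule in Lacker [13], take a divergence as given. The closest results are the representation of monotone additive statistics by Mu, Pomatto, Strack and Tamuz [14], its precursor [12], and its vector version by Whitmeyer [15]. From them we take the idea of passing to cumulant generating functions and applying the Riesz theorem. Their functionals are additive over independent *sums*, and turn out to be linear in the cumulant generating function. A penalty is only subadditive over sums. It therefore needs a whole family of supporting measures, and these must be assembled consistently across all dimensions.

## CHAPTER 1 - ADDITIVE PENALTIES

A *system* is a bounded random vector $X\in\mathbb R^m$, for any $m\ge1$. It stands for the constraints $X\ge0$. We use the following notation.

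* Vector inequalities are componentwise, $X+\varepsilon$ adds $\varepsilon$ to each component, and $|y|=\sum|y_i|$.
* $X\oplus Y$ is the vector $(X,Y)$ with independent blocks, and $S_nX$ is the sum of $n$ independent copies of $X$.
* $K_X$ is the convex hull of the support of $X$.
* For $0<q\le1$, $B_q$ equals $0$ with probability $q$ and $-1$ otherwise. The coin toss is $B=B_{1/2}$.

We call $X$ *regular* if $K_X$ contains a strictly positive vector. For $X=b-g(x)$ with independent components, this is the condition $g(x)<b_{\max}$ of [2]. Regularity is preserved by $\oplus$, by independent sums and by small shifts.

Let $\Pi(X)\in[0,\infty]$ be defined for all systems and depend only on the law of $X$. The axioms are as follows. In them, $A$ is any deterministic matrix with nonnegative entries, and $X,Y$ may have different dimensions.

**(A1)** *Additivity:* $\Pi(X\oplus Y)=\Pi(X)+\Pi(Y)$.

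**(A2)** *Finiteness:* $\Pi(B)<\infty$.

**(A3)** *Implication:* if $Y\ge AX$ almost surely, then $\Pi(Y)\le\Pi(X)$.

**(A3′)** *Implication in the mean:* if $E[Y\mid X]\ge AX$ almost surely, then $\Pi(Y)\le\Pi(X)$.

Clearly (A3′) implies (A3). We call $\Pi$ *closed* if $\Pi(X)=\lim_{\varepsilon\downarrow0}\Pi(X+\varepsilon)$ for all $X$.

Axiom (A3′) expresses the reading of constraints adopted in [2]. Under its hypothesis, any change in the law of $X$ which makes $X$ feasible in the mean, and keeps the conditional law of $Y$, also makes $Y$ feasible in the mean.

**Example 1:** The penalty $-\log\Pr(X\ge0)$ of chance constrained programming [7] satisfies (A1)–(A3). So does $-\log\Pr(X_u+X_v\ge0\text{ for all edges }uv)$, where independent copies of $X$ are placed on the vertices of a fixed finite graph.

We next collect some standard facts. Let $I(Q,\mu)$ be the relative entropy, $\mu_X$ the law of $X$, and $\psi_X(y)=\log Ee^{y\cdot X}$. The entropic penalty and its dual form [2] are

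$$P_E(X)=\inf\Big\{I(Q,\mu_X):\int z\,dQ(z)\ge0\Big\}=\sup_{y\ge0}\{-\psi_X(y)\}.$$

Put

$$J_X(u)=P_E(X-u)=\sup_{y\ge0}\{y\cdot u-\psi_X(y)\}=\inf_{v\ge u}\psi_X^*(v).$$

This function is nonnegative, convex, nondecreasing and lower semicontinuous, and $J_X(EX)=0$. For bounded $\xi$ we have the entropy inequality

$$\int\xi\,dQ\le I(Q,\mu)+\log\int e^\xi\,d\mu. \tag{1}$$

If $X$ is regular, some law with a bounded density relative to $\mu_X$ has a strictly positive mean. Indeed, write a positive vector of $K_X$ as a convex combination of support points, and mix the conditional laws on small neighborhoods of these points. By (1) there are then $\delta,c>0$ with

$$\psi_X(y)\ge\delta|y|-c\qquad(y\ge0). \tag{2}$$

Chernoff's bound and the lower bound in Cramér's theorem ([8], Theorem 2.2.30) give, for every system $X$, vector $u$ and $\varepsilon>0$,

$$\Pr(S_nX\ge nu)\le e^{-nJ_X(u)},\qquad \liminf_n\frac1n\log\Pr\big(S_nX\ge n(u-\varepsilon)\big)\ge-J_X(u). \tag{3}$$

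Finally, for $r\ge0$ and $y\ge0$ let

$$\Psi_X(r,y)=r\psi_X(y/r)\quad(r>0),\qquad \Psi_X(0,y)=\max_{u\in K_X}y\cdot u.$$

This function is continuous, convex and positively homogeneous. It vanishes at $y=0$, and it is Lipschitz in $y$ uniformly in $r$. Moreover,

$$\Psi_{X\oplus Y}(r,y,y')=\Psi_X(r,y)+\Psi_Y(r,y'),\qquad \Psi_{X+\varepsilon}=\Psi_X+\varepsilon|y|. \tag{4}$$

With the convention $0\cdot\infty=0$,

$$\Psi_X(r,y)=\max_{u\in K_X}\{y\cdot u-rJ_X(u)\}. \tag{5}$$

A Borel maximizer is $\nabla\psi_X(y/r)$ for $r>0$, and the lexicographically first maximizer for $r=0$.

## CHAPTER 2 - THE WEIGHTED ENTROPIC PENALTIES AND THEIR DUAL REPRESENTATION

A *weighting* is a finite or infinite list $R=(R_0,R_1,\dots)$ of nonnegative measurable functions on a probability space $(T,\lambda)$, each of integral one, with $\sup_{j\ge1}R_j>0$ almost everywhere. Let $C_R$ be the cone of finite nonnegative combinations of $R_1,R_2,\dots$. Define

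$$P_R(X)=\inf\Big\{\int R_0J_X(U)\,d\lambda:\ U:T\to K_X\text{ measurable},\ \int R_jU\,d\lambda\ge0\ (j\ge1)\Big\}. \tag{6}$$

We need the following form of the minimax theorem of Fan [9].

**Lemma 1:** Let $\mathcal U$ be a closed bounded convex subset of a Hilbert space. Let $c:\mathcal U\to[0,\infty]$ be convex, lower semicontinuous and somewhere finite. Let $\mathcal A$ be a nonempty convex family of continuous affine functions on $\mathcal U$. Then

$$\min_{\mathcal U}\sup_{a\in\mathcal A}(c+a)=\sup_{a\in\mathcal A}\min_{\mathcal U}(c+a).$$

**Proof:** The minima exist by weak compactness, and "$\ge$" is clear. Let $\alpha$ be smaller than the left side. The weakly compact sets $\{c+a\le\alpha\}$ have empty intersection, so this is already true for finitely many $a_1,\dots,a_k$. Separate $(\alpha,\dots,\alpha)$ from the convex set

$$\{v\in\mathbb R^k:\text{ for some }U,\ v_i\ge c(U)+a_i(U)\text{ for all }i\}.$$

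This gives a convex combination $a$ of the $a_i$ with $c+a\ge\alpha$. □

**Proposition 1:** For every system $X\in\mathbb R^m$,

$$P_R(X)=\sup_{F\in C_R^m}\Big\{-\int\Psi_X(R_0,F)\,d\lambda\Big\}. \tag{7}$$

**Proof:** Apply Lemma 1 to the $K_X$-valued functions in $L^2(\lambda)$, with $c(U)=\int R_0J_X(U)\,d\lambda$ and the affine functions $-\int F\cdot U\,d\lambda$, $F\in C_R^m$. Fatou's lemma and dominated convergence give the continuity hypotheses. The left side is (6). By (5), the right side is (7). □

**Proposition 2:** $P_R$ is closed and satisfies (A1), (A2) and (A3′). Also $0\le P_R\le P_E$ and $P_R(B)=\log2$. If $K_X$ contains no nonnegative vector, then $P_R(X)=\infty$.

**Proof:** Closedness and (A1) follow from (4) and (7). If $E[Y\mid X]\ge AX$, Jensen's inequality gives $\Psi_Y(r,y)\ge\Psi_X(r,A^Ty)$. The components of $A^TF$ lie in $C_R$ whenever those of $F$ do, so (A3′) follows. By (5), $\int\Psi_X(R_0,F)\,d\lambda\ge\psi_X(\int F\,d\lambda)$, whence $P_R\le P_E$.

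For $X=B$, the only feasible function in (6) is $U=0$, and $J_B(0)=\log2$. The last assertion holds because $\int R_1U\,d\lambda\in K_X$. □

## CHAPTER 3 - THE LIMIT THEOREM AND THE CLASSIFICATION

Throughout this chapter $\Pi$ satisfies (A1)–(A3), and $p_0=\Pi(B)/\log2$. For independent systems of the same dimension, (A1) and (A3) give

$$\Pi(X+Y)\le\Pi(X)+\Pi(Y). \tag{8}$$

We first bound the cost of a change of law.

**Lemma 2:** $\Pi(B_q)=p_0\log(1/q)$. If $\mu_Y\ge q\mu_{Y'}$ as measures, then

$$\Pi(Y)\le\Pi(Y')+p_0\log(1/q).$$

**Proof:** The function $h(q)=\Pi(B_q)$ is nonincreasing. For independent $B_q$ and $B_{q'}$, their minimum has the law of $B_{qq'}$. It is at least their sum and at most each of them. So (A3), applied in both directions, and (A1) give $h(qq')=h(q)+h(q')$. Since $h(1/2)$ is finite, $h(q)=p_0\log(1/q)$.

Now take $B_q$ independent of $Y'$. Realize $Y$ by setting $Y=Y'$ when $B_q=0$, and drawing from the remaining part of $\mu_Y$ otherwise. By boundedness, $Y\ge Y'+MB_q$ for some constant $M>0$. Apply (A3) and (A1). □

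In particular $\Pi(0)=0$, so $\Pi$ vanishes on nonnegative systems. Conditioning on $\{Y\ge0\}$ then gives $\Pi(Y)<\infty$ whenever $\Pr(Y\ge0)>0$.

Let $X$ be regular. By (2) and (3), $\Pr(S_nX\ge0)>0$ for all large $n$. So the sequence $\Pi(S_nX)$ is eventually finite, and by (8) it is subadditive. Hence the finite limit

$$L(X)=\lim_n\frac1n\Pi(S_nX)$$

exists. On regular systems $L$ inherits (A1), (A3) and (8), and $L(S_kX)=kL(X)$. Consequently, for $s,s'$ near $0$,

$$2L\Big(X+\frac{s+s'}2\Big)=L(S_2X+s+s')\le L(X+s)+L(X+s').$$

A monotone, midpoint convex function on an open interval is continuous. Therefore

$$L(X+\varepsilon)\to L(X)\quad\text{as }\varepsilon\to0. \tag{9}$$

The next lemma is a one-sided relative of the comparison theorems for random walks of Aubrun and Nechita [1] and Fritz [11].

**Lemma 3:** Let $X,Y\in\mathbb R^m$ be regular and $c\ge0$. If $\psi_X\le\psi_Y+c$ on $\mathbb R^m_+$, then

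$$L(Y)\le L(X)+p_0c.$$

**Proof:** The hypothesis gives $J_Y\le J_X+c$. Fix $\varepsilon>0$, and let $V_n$ be $S_nX/n$ rounded down to the lattice $\varepsilon\mathbb Z^m$. By (3),

$$\Pr(V_n=u)\le e^{-nJ_X(u)}.$$

So all the $V_n$ take their values in one finite set $G$ on which $J_X$ is finite. Again by (3), for all large $n$ and all $u\in G$,

$$\Pr\big(S_nY\ge n(u-\varepsilon)\big)\ge e^{-n(J_X(u)+c+\varepsilon)}.$$

Given $S_nX$ with $V_n=u$, draw $Y'$ from the law of $S_nY$ conditioned on this last event. Then $Y'+2n\varepsilon\ge S_nX$. The density of $Y'$ relative to the law of $S_nY$ is at most

$$\sum_{u\in G}\frac{\Pr(V_n=u)}{\Pr(S_nY\ge n(u-\varepsilon))}\le(\#G)\,e^{n(c+\varepsilon)}.$$

Lemma 2 and (A3) yield

$$\Pi\big(S_n(Y+2\varepsilon)\big)\le\Pi(S_nX)+p_0\big(n(c+\varepsilon)+\log\#G\big).$$

Divide by $n$ and let $n\to\infty$. Then let $\varepsilon\to0$ and use (9). □

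Let $\Delta_m=\{(r,y)\in\mathbb R_+^{1+m}:r+|y|=1\}$. A finite nonnegative measure $\sigma$ on $\Delta_m$ is called *admissible* if

$$\int r\,d\sigma\le p_0\quad\text{and}\quad-\int\Psi_Y\,d\sigma\le L(Y)\ \text{ for all regular }Y\in\mathbb R^m.$$

Admissibility also controls other dimensions. Let $Y\in\mathbb R^k$ be regular and let $D$ be a nonnegative $k\times m$ matrix. Then $D^TY+\varepsilon$ is regular for $\varepsilon>0$, and $L(D^TY+\varepsilon)\le L(Y)$. Letting $\varepsilon\to0$ gives

$$-\int\Psi_Y(r,Dy)\,d\sigma\le L(Y). \tag{10}$$

**Lemma 4:** For every regular $X\in\mathbb R^m$ there is an admissible $\sigma$ with $-\int\Psi_X\,d\sigma=L(X)$.

**Proof:** For $f\in C(\Delta_m)$ define

$$\Phi(f)=\inf\Big\{\sum_ia_iL(Y_i)+p_0c:\ \sum_ia_i\Psi_{Y_i}\le f+cr\ \text{ on }\Delta_m\Big\}.$$

Here the sums are finite and nonempty, $a_i>0$, $c\ge0$, and the $Y_i\in\mathbb R^m$ are regular. The functional $\Phi$ takes values in $[0,\infty]$. It is convex and nonincreasing, and $\Phi(tf)=t\Phi(f)$ for $t>0$. Also $\Phi(\Psi_Y)\le L(Y)$ for regular $Y$.

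We claim that $\Phi(\Psi_X)=L(X)$. Take $a_i,Y_i,c$ feasible for $f=\Psi_X$, and let $\varepsilon>0$. For positive rationals $k_i/n$ close enough to $a_i$, we have on $\Delta_m$

$$\sum_i\frac{k_i}n\Psi_{Y_i}\le\Psi_X+cr+\varepsilon=\Psi_{X+\varepsilon}+(c+\varepsilon)r.$$

Let $Y$ be the independent sum of the $S_{k_i}Y_i$. By homogeneity, $\psi_Y\le\psi_{S_n(X+\varepsilon)}+n(c+\varepsilon)$ on $\mathbb R_+^m$. Lemma 3 and (8) give

$$L(X+\varepsilon)\le\sum_i\frac{k_i}nL(Y_i)+p_0(c+\varepsilon).$$

Let $k_i/n\to a_i$ and then $\varepsilon\to0$. The claim follows.

Next choose $\varepsilon>0$ so that $X-\varepsilon$ is regular. If $\|f-\Psi_X\|_\infty\le\varepsilon$, then $\Psi_{X-\varepsilon}\le f+\varepsilon r$, and so $\Phi(f)\le L(X-\varepsilon)+p_0\varepsilon$. Thus $\Phi$ is bounded near $\Psi_X$ and has a continuous subgradient $\ell$ there. Homogeneity gives $\ell(\Psi_X)=L(X)$ and $\ell\le\Phi$.

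Since $\Phi$ is nonincreasing, $-\ell$ is a positive functional. By the Riesz theorem it is integration against a finite nonnegative measure $\sigma$. Finally,

$$L(X)+\int r\,d\sigma=\ell(\Psi_X-r)\le\Phi(\Psi_X-r)\le L(X)+p_0.$$

So $\sigma$ is admissible. □

The measure in Lemma 4 depends on $X$. Additivity now lets us construct one object which serves all systems.

**Theorem 1:** [Limit theorem.] Let $\Pi$ satisfy (A1)–(A3). There are a number $p\in[0,p_0]$ and a weighting $R$ such that, for every regular system $X$ of any dimension,

$$\lim_n\frac1n\Pi(S_nX)=pP_R(X).$$

**Proof:** *Step 1: finitely many systems.* Enumerate as $X^1,X^2,\dots$ the regular systems, of all dimensions, which take finitely many rational values with rational probabilities. Let $\sigma_N$ be the measure of Lemma 4 for $X^1\oplus\dots\oplus X^N$, and write its variables as $(r,y^1,\dots,y^N)$. By (10),

$$-\int\Psi_{X^i}(r,y^i)\,d\sigma_N\le L(X^i)\qquad(i\le N). \tag{11}$$

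By (4) and additivity of $L$, the sum of these inequalities is an equality. Hence *each of them is an equality*.

*Step 2: compactness.* By (2), $\Psi_{X^i}(r,y^i)\ge\delta_i|y^i|-c_ir$ with $\delta_i,c_i>0$. Equality in (11) and $L\ge0$ give

$$\int|y^i|\,d\sigma_N\le p_0c_i/\delta_i.$$

Choose $w_i>0$ with $\sum w_ic_i/\delta_i<\infty$. On the support of $\sigma_N$, set $y^i=0$ for $i>N$ and put $\rho=r+\sum w_i|y^i|>0$. Let $\lambda_N$ be the image of the measure $\rho\,\sigma_N$ under $(r,y)\mapsto(r,y)/\rho$. Positively homogeneous functions have the same integrals under $\lambda_N$ and $\sigma_N$.

The measures $\lambda_N$ have bounded masses, and they live on the compact metrizable product

$$T=\{(r,y^1,y^2,\dots)\ge0:\ r\le1,\ w_i|y^i|\le1\text{ for all }i\}.$$

A subsequence converges weakly to a finite measure $\lambda$, and $\int r\,d\lambda\le p_0$.

Let $C$ be the cone of functions on $T$ generated by the scalar coordinates of $y^1,y^2,\dots$. For $X\in\mathbb R^m$ put

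$$\widehat L(X)=\sup_{F\in C^m}\Big\{-\int\Psi_X(r,F)\,d\lambda\Big\}.$$

Each integrand is continuous and homogeneous, and involves finitely many coordinates. So (10) passes to the limit and gives $\widehat L\le L$ on regular systems. The equalities in (11) also pass to the limit, and give $\widehat L(X^i)=L(X^i)$ for every $i$.

*Step 3: approximation.* Let $X$ be regular and let $\varepsilon>0$ be rational. Round $X$ up to $\varepsilon\mathbb Z^m$. Then make the probabilities rational, changing each by a factor in $[e^{-\varepsilon},e^\varepsilon]$. The result is some $X^i$, and

$$\psi_X-\varepsilon\le\psi_{X^i}\le\psi_{X+\varepsilon}+\varepsilon\quad\text{on }\mathbb R_+^m.$$

The first inequality gives $\widehat L(X)\ge\widehat L(X^i)-p_0\varepsilon$. By Lemma 3, the second gives $L(X^i)\ge L(X+\varepsilon)-p_0\varepsilon$. Using (9), we obtain $\widehat L(X)=L(X)$.

*Step 4: normalization.* If $L$ vanishes identically, take $p=0$ and any $R$. Otherwise, remove from $T$ the set where all the $y^i$ vanish, and discard the coordinates which vanish almost everywhere. This does not change $\widehat L$.

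Put $p=\int r\,d\lambda$ over the remaining space. Since $\Psi_X(0,y)\ge0$ for regular $X$, and $L\not\equiv0$, we have $p>0$. Divide $\lambda$ by its mass, and multiply $r$ and the coordinates by that mass. Let $R_0=r/p$, and let $R_1,R_2,\dots$ be the remaining scalar coordinates divided by their integrals. Then $R$ is a weighting, and $\widehat L=pP_R$ by (7). □

For $\Pi(X)=-\log\Pr(X\ge0)$, the limit is $P_E$ by Cramér's theorem. Theorem 1 shows that a limit given by a relative entropy program is common to all functionals satisfying (A1)–(A3).

**Theorem 2:** [Classification.]

(a) If $\Pi$ satisfies (A1), (A2) and (A3′), then $\Pi=pP_R$ on regular systems, for some $p\ge0$ and some weighting $R$.

(b) The closed functionals satisfying (A1), (A3′) and $0<\Pi(B)<\infty$ are exactly the functionals $pP_R$ with $0<p<\infty$. Here the equality holds on all systems, and $p=\Pi(B)/\log2$.

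**Proof:** (a) For independent copies $X_1,\dots,X_n$ of $X$ with sum $S$, we have $E[X_i\mid S]=S/n$. So (A1) and (A3′) give $n\Pi(X)\le\Pi(S_nX)$. The opposite inequality follows from (8). Hence $\Pi=L$ on regular systems, and Theorem 1 applies.

(b) Proposition 2 gives one direction. For the other, take $p$ and $R$ from (a). If $K_X$ contains a nonnegative vector, then $X+\varepsilon$ is regular for all $\varepsilon>0$, and closedness gives $\Pi(X)=pP_R(X)$. The case $X=B$ shows that $p=p_0>0$.

If $K_X$ contains no nonnegative vector, separation gives $y\ge0$ with $y\cdot X\le-1\le B_q$ for every $q$. Then $\Pi(X)\ge p_0\log(1/q)$ for every $q$. So $\Pi(X)=\infty=pP_R(X)$. □

## CHAPTER 4 - COMPARISON OF PENALTIES AND A CHARACTERIZATION OF $P_E$

A weighting can be read as a statistical experiment, with the simple hypothesis $R_0$ and the composite alternative $\{R_j:j\ge1\}$.

A *rule* on $T$, with actions in a finite set $\mathbb A$, is a measurable family of probability vectors $\Gamma(t,\cdot)$ on $\mathbb A$. Its action laws are

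$$\gamma_j(a)=\int R_j(t)\Gamma(t,a)\,d\lambda(t).$$

Let $R'$ be a weighting on $(T',\lambda')$. We call $R$ *at least as informative as* $R'$ if, for every finite $\mathbb A$ and every rule $\Gamma'$ on $T'$, there is a rule $\Gamma$ on $T$ with

$$\gamma_0=\gamma_0',\qquad\gamma_j\in\overline{\operatorname{conv}}\{\gamma_i':i\ge1\}\quad(j\ge1). \tag{12}$$

This is a composite version of Blackwell's order [5]. The separation step below follows his comparison by decision problems.

**Theorem 3:** $P_R\le P_{R'}$ on all systems if and only if $R$ is at least as informative as $R'$. In particular, the weighting in Theorem 2(b) is unique up to mutual informativeness.

**Proof:** Suppose that $R$ is at least as informative. Let $U'$ be feasible for $P_{R'}(X)$. Cover $K_X$ by finitely many nonempty compact subsets $K_a$ of diameter at most $\varepsilon$, and let $z_a$ minimize $J_X$ on $K_a$. Let $\Gamma'$ choose the first $a$ with $U'(t)\in K_a$.

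Take $\Gamma$ as in (12), and put $U=\sum_a\Gamma(\cdot,a)z_a$. For $i\ge1$ we have $\sum_a\gamma_i'(a)z_a\ge-\varepsilon$, so $\int R_jU\,d\lambda\ge-\varepsilon$ for $j\ge1$. By convexity,

$$\int R_0J_X(U)\,d\lambda\le\sum_a\gamma_0'(a)J_X(z_a)\le\int R_0'J_X(U')\,d\lambda'.$$

Since $U+\varepsilon$ is feasible for $X+\varepsilon$, we get $P_R(X+\varepsilon)\le P_{R'}(X)$. Closedness completes this direction.

Conversely, suppose $P_R\le P_{R'}$, and fix $\Gamma'$. The closed convex hull in (12) consists of the probability vectors $\gamma$ satisfying countably many inequalities

$$\sum_a\gamma(a)z_{al}\ge0,\qquad l=1,2,\dots$$

Fix $m$ and put $z_a=(z_{a1},\dots,z_{am})$. Fix also $c\in\mathbb R^{\mathbb A}$ with $\min_ac_a=0$. Let $X_n=z_a$, where $a$ is drawn with probability proportional to $e^{-nc_a}$. With $\varphi(r,y)=\max_a(y\cdot z_a-rc_a)$, we have

$$|\Psi_{X_n}(r,ny)-n\varphi(r,y)|\le r\log\#\mathbb A.$$

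Divide $P_R(X_n)\le P_{R'}(X_n)$ by $n$, use (7), and let $n\to\infty$. This gives

$$\sup_{F\in C_R^m}\Big\{-\int\varphi(R_0,F)\,d\lambda\Big\}\le\sup_{F'\in C_{R'}^m}\Big\{-\int\varphi(R_0',F')\,d\lambda'\Big\}\le c\cdot\gamma_0'.$$

The last inequality follows by bounding the maximum in $\varphi$ from below by its $\Gamma'$-average. Hence, for every $F\in C_R^m$,

$$\min_\Gamma\Big\{c\cdot(\gamma_0-\gamma_0')-\int\sum_a\Gamma(\cdot,a)\,F\cdot z_a\,d\lambda\Big\}\le0.$$

Adding a constant to $c$ changes nothing, so this holds for all $c$.

As $m,F,c$ vary, these affine functions of $\Gamma$ form a convex family. By Lemma 1, one rule $\Gamma$ makes all of them nonpositive. Taking $F=0$ gives $\gamma_0=\gamma_0'$. Taking $c=0$, and $F$ equal to $R_j$ times the $l$-th unit vector, gives the rest of (12). □

The entropic penalty corresponds to the experiment which carries no information. One constraint suffices to recognize it. Let $\mathcal M_R$ be the closed convex hull of $R_1,R_2,\dots$ in $L^1(\lambda)$.

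**Theorem 4:** The following are equivalent:

(i) $P_R=P_E$ on all systems;

(ii) $P_R(W)=P_E(W)$ for some regular scalar $W$ with $EW<0$;

(iii) $R_0\in\mathcal M_R$.

**Proof:** Clearly (i) implies (ii). Under (iii), every feasible $U$ in (6) has $\int R_0U\,d\lambda\ge0$. By Jensen's inequality and monotonicity, its cost is at least $J_X(0)=P_E(X)$. With Proposition 2 this gives (i).

Suppose that (iii) fails. Separation, followed by subtraction of a constant, gives a bounded $V$ with

$$\int R_jV\,d\lambda\ge0>\int R_0V\,d\lambda\qquad(j\ge1).$$

For $W$ as in (ii), $0$ is interior to $K_W$ and exceeds $EW$. So $J_W$ is smooth near $0$, with $J_W'(0)>0$. For small $\delta>0$ the function $U=\delta V$ is feasible, and its cost is

$$J_W(0)+\delta J_W'(0)\int R_0V\,d\lambda+O(\delta^2)<P_E(W).$$

Thus (ii) fails. □

**Corollary 1:** Let $W$ equal $1$ with probability $1/5$ and $-1$ otherwise. Then $P_E$ is the only closed functional on bounded systems which satisfies (A1), (A3′), $\Pi(B)=\log2$ and $\Pi(W)=\log(5/4)$.

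**Proof:** The function $\psi_W$ has its minimum $\log(4/5)$ at $y=\log2$. Apply Theorems 2(b) and 4. □

**Example 2:** (Single constraints do not determine a penalty.) Let $T$ have two equally likely points. Put $R_0=(1,1)$, $R_1=(\frac32,\frac12)$ and $R_2=(2,0)$. Let $R=(R_0,R_1,R_2)$ and $R'=(R_0,R_1)$. In (6), $R'$ requires $3u_1+u_2\ge0$, and $R$ also requires $u_1\ge0$.

For a scalar system, interchanging $u_1$ and $u_2$ when $u_1<u_2$ preserves the cost and the first inequality. The second inequality then holds too. So $P_R=P_{R'}$ on all single constraints.

Now take $W$ from Corollary 1 and $X=(W,-W)$. Every point of $K_X$ has the form $(u,-u)$, so the inequalities for $R$ force $U=0$. Hence $P_R(X)=P_E(X)=P_E(W)$. On the other hand, by (7) and Theorem 4,

$$P_{R'}(X)=\sup_{y\ge0}P_{R'}(y\cdot X)=P_{R'}(W)<P_E(W).$$

So the two penalties differ on $X$, and by closedness on the regular system $X+\varepsilon$ for small $\varepsilon>0$.

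It also follows that $P_R(X)>\sup_{y\ge0}P_R(y\cdot X)$. Therefore $P_R$ cannot be written in the Lagrangian form $\sup_{y\ge0}\Theta(y\cdot X)$ for any functional $\Theta$ of a scalar random variable.

## CHAPTER 5 - THE DUAL PROBLEM AND MEAN-VARIANCE APPROXIMATIONS

Consider the constraints $g(x)\le b$, where $b\in\mathbb R^m$ is a bounded random vector. Let

$$d(y)=\inf_x\{g_0(x)+y\cdot g(x)\},$$

so that the classical Lagrangian dual function is the random quantity $d(y)-y\cdot b$. The certainty equivalent of an agent with constant risk tolerance $\tau$ is

$$\mathrm{CE}_\tau(\xi)=-\tau\log Ee^{-\xi/\tau}\quad(\tau>0),\qquad\mathrm{CE}_0(\xi)=\operatorname{ess\,inf}\xi.$$

**Theorem 5:** Let $g_0,g_1,\dots,g_m$ be finite convex functions on $\mathbb R^n$, and let $b-g(\hat x)$ be regular for some $\hat x$. For $p>0$ and any weighting $R$, the penalized problem is convex, and

$$\inf_x\{g_0(x)+pP_R(b-g(x))\}=\sup_{F\in C_R^m}\Big\{d\Big(\int F\,d\lambda\Big)+\int\mathrm{CE}_{pR_0(t)}\big(-F(t)\cdot b\big)\,d\lambda(t)\Big\}. \tag{13}$$

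**Proof:** We have $\mathrm{CE}_\tau(-y\cdot b)=-\Psi_b(\tau,y)$. For $y\ge0$ let

$$H(y)=\inf\Big\{\int\Psi_b(pR_0,F)\,d\lambda:\ F\in C_R^m,\ \int F\,d\lambda=y\Big\},$$

and put $H=\infty$ elsewhere. The right side of (13) is $\sup_{y\ge0}\{d(y)-H(y)\}$.

The function $H$ is finite and convex on $\mathbb R^m_+$. It is also Lipschitz there. Indeed, one passes from $y$ to $y'$ by rescaling the components of $F$, or replacing a zero component by a multiple of $R_1$, and this moves $F$ by $|y-y'|$ in $L^1$. Thus $H^{**}=H$.

By (7), $pP_R(b-u)=H^*(u)$, which is convex and nondecreasing in $u$. This proves convexity of the problem, and "$\ge$" in (13).

Since $P_R\le P_E$, the function $H^*$ is finite near $g(\hat x)$. So

$$v(z)=\inf_x\{g_0(x)+H^*(g(x)+z)\}$$

is convex and bounded above near $0$. If $v(0)=-\infty$, nothing remains to prove. Otherwise $v$ has a subgradient $y$ at $0$, and for all $x,u$,

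$$v(0)\le g_0(x)+y\cdot g(x)-\big(y\cdot u-H^*(u)\big).$$

Optimizing over $u$ and $x$ gives $y\ge0$ and $v(0)\le d(y)-H(y)$. □

**Remark 1:** The dual decision-maker in (13) is a syndicate. Member $t$ has risk tolerance $pR_0(t)$ and carries the share $F(t)$ of the multipliers. The cone $C_R$ lists the permitted shares, and the syndicate maximizes the sum of its members' certainty equivalents, a criterion studied in [6].

Efficient sharing makes shares proportional to risk tolerances, and the syndicate then acts as one agent (Wilson [16]). By Theorem 4, such shares lie in the closure of the permitted ones exactly when $P_R=P_E$. In that case (13) reduces to the expected utility dual of [2].

We turn to small violations. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put

$$\kappa=\sup_{F\in\mathcal M_R}\Big(\int\frac{F^2}{R_0}\,d\lambda\Big)^{-1}.$$

**Proposition 3:** Let $W$ be a bounded scalar variable with mean $0$ and variance $s^2>0$. As $\varepsilon\downarrow0$,

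$$P_R(W-\varepsilon)=\kappa\,\frac{\varepsilon^2}{2s^2}+o(\varepsilon^2).$$

Moreover $0\le\kappa\le1$, and $\kappa=1$ if and only if $P_R=P_E$.

**Proof:** Let $F\in\mathcal M_R$ have $\chi=\int F^2/R_0\,d\lambda<\infty$. By the Lipschitz property of $\Psi$, the function $\varepsilon F/(s^2\chi)$ may be used in (7). The ratio $\psi_W(y)/y^2$ is bounded and tends to $s^2/2$ at $0$. Dominated convergence gives

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}P_R(W-\varepsilon)\ge\frac1{2s^2\chi}.$$

This proves the lower bound.

For the upper bound, let $k>\kappa$. The set $\{R_0f:\int R_0f^2\,d\lambda\le1/k\}$ is convex, weakly compact in $L^1$, and disjoint from $\mathcal M_R$. Strict separation gives a bounded $V$ which, after scaling, satisfies

$$\inf_{F\in\mathcal M_R}\int FV\,d\lambda=1>\Big(\frac1k\int R_0V^2\,d\lambda\Big)^{1/2}.$$

For small $\varepsilon$, the function $U=\varepsilon(V-1)$ is feasible for $W-\varepsilon$. Since $J_W(u)\le u^2/(2s^2)+o(u^2)$, its cost is

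$$\int R_0J_W(\varepsilon V)\,d\lambda\le k\frac{\varepsilon^2}{2s^2}+o(\varepsilon^2).$$

Finally, the Cauchy–Schwarz inequality gives $\int F^2/R_0\,d\lambda\ge1+\|F-R_0\|_1^2$ for $F\in\mathcal M_R$. So $\kappa\le1$, with equality exactly when $R_0\in\mathcal M_R$. Now apply Theorem 4. □

By additivity, the quadratic approximation of [2] for independent constraints therefore holds locally for every $P_R$, up to the single factor $\kappa$.

## CHAPTER 6 - THE ROLE OF IMPLICATION IN THE MEAN

One might hope to replace (A3′) in Theorem 2(a) by (A3), together with the requirement that $\Pi(X)=0$ exactly when $EX\ge0$. We show that this is impossible.

Write $X\succeq Y$ if, in some coupling, $Y\ge A(X\oplus Z)$ for a nonnegative matrix $A$ and a system $Z$ with $EZ\ge0$. This relation is reflexive and compatible with $\oplus$. It is transitive, because the auxiliary systems of two successive steps can be taken independent.

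Let $W$ be as in Corollary 1. Put $V=S_2W$, $s=\log2$ and $k=\log(5/4)$, so that $\psi_W(s)=-k$.

**Lemma 5:** If $V^{\oplus N}\oplus B^{\oplus l}\succeq W^{\oplus2N}$, then $l\log2\ge2Nk/5$.

**Proof:** Let $Q_0$ be the law of the coupling, and put $\Lambda=l\log2$. Let $Q_1$ be $Q_0$ conditioned on all $l$ coins being $0$. Under $Q_1$,

$$D_i:=W_i-\sum_jA_{ij}V_j-Z_i\ge0\qquad(i\le2N).$$

Here $A_{ij}\ge0$, the $V_j$ keep their joint law, and $(Z_i)$ is independent of them and has nonnegative mean.

Let $Q_2$ have density $\prod_je^{sV_j+2k}$ relative to $Q_1$. Under $Q_2$, each $V_j$ takes the values $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$, and the law of $(Z_i)$ is unchanged. We have $I(Q_1,Q_0)=\Lambda$ and $I(Q_2,Q_0)=\Lambda+2Nk$. Write $E_1,E_2$ for the two expectations. Inequality (1) with $\xi=s\sum W_i$ gives

$$s\sum_iE_1W_i\le\Lambda-2Nk,\qquad s\sum_iE_2W_i\le\Lambda. \tag{14}$$

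Let $a_i=\sum_jA_{ij}$. The event that all $V_j=2$ has positive probability and is independent of $Z_i$. Hence $Z_i\le1-2a_i$ almost surely. So on $\{W_i=1\}$,

$$D_i\ge\sum_jA_{ij}(2-V_j).$$

Since $E_2W_i\ge E_2D_i\ge0$, we have $Q_2(W_i=1)\ge\frac12$, and therefore $Q_2(W_i=1,\ V_j\le0)\ge\frac14$. It follows that $E_2W_i\ge E_2D_i\ge a_i/2$. The second inequality of (14) gives $s\sum a_i\le2\Lambda$.

On the other hand, $E_1W_i\ge-2a_i$. The first inequality of (14) now gives $-4\Lambda\le\Lambda-2Nk$. □

The passage from such an obstruction to an additive functional is a standard argument for ordered monoids; see Fritz [10].

**Theorem 6:** There is a functional $\Pi$ which satisfies (A1)–(A3), is finite on regular systems, and vanishes exactly when $EX\ge0$, but which does not agree with any $pP_R$ on the regular systems.

**Proof:** Let $\mathcal D$ be the set of laws of systems $X$ such that $B^{\oplus l}\succeq X$ for some $l$. It contains all systems feasible in the mean. It contains all regular systems, by the bounded density found before (2) and the coupling in Lemma 2. If $X\in\mathcal D$ and $X\succeq Y$, then $Y\in\mathcal D$. Also, $X\oplus Y\in\mathcal D$ exactly when $X,Y\in\mathcal D$.

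Form the rational vector space with basis $[X]$, $X\in\mathcal D$. Let $\mathcal K$ consist of the nonnegative rational multiples of the elements

$$\sum_i[X_i]-\sum_j[Y_j]\quad\text{with}\quad\bigoplus_iX_i\succeq\bigoplus_jY_j.$$

This set is closed under addition. For each $X\in\mathcal D$, it contains $[X]$ and some $l[B]-[X]$. Hence

$$\rho(v)=\inf\{c\in\mathbb Q_+:c[B]-v\in\mathcal K\}$$

is finite and sublinear over $\mathbb Q$.

Let $v_0=2[W]-[V]$, and suppose $c[B]-v_0\in\mathcal K$. Clearing denominators and collecting common terms, we find $n\ge1$ and $C\in\mathcal D$, possibly absent, with

$$V^{\oplus n}\oplus B^{\oplus cn}\oplus C\succeq W^{\oplus2n}\oplus C.$$

Apply this relation $r$ times, and choose $l$ with $B^{\oplus l}\succeq C$. We obtain

$$V^{\oplus nr}\oplus B^{\oplus(cnr+l)}\succeq W^{\oplus2nr}.$$

Letting $r\to\infty$ in Lemma 5 gives $c\log2\ge2k/5$. So $\rho(v_0)>0$.

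The Hahn–Banach theorem over $\mathbb Q$ gives a real-valued $\mathbb Q$-linear $\ell\le\rho$ with $\ell(v_0)=\rho(v_0)$. Since $\rho$ vanishes on $-\mathcal K$, we have $\ell\ge0$ on $\mathcal K$. Put $\Pi_0(X)=\ell([X])$ on $\mathcal D$, and $\Pi_0=\infty$ elsewhere. Then $\Pi_0$ is nonnegative and satisfies (A1)–(A3). If $EX\ge0$, then $X\succeq X\oplus X$, and so $\Pi_0(X)=0$.

The functional $\Pi=\Pi_0+P_E$ satisfies (A1)–(A3), is finite on regular systems, and vanishes exactly when $EX\ge0$. By (7), every $P_R$, including $P_E$, satisfies $P_R(S_2W)=2P_R(W)$. But

$$2\Pi(W)-\Pi(S_2W)=\ell(v_0)>0,$$

and both $W$ and $S_2W$ are regular. □

Thus the passage to the limit in Theorem 1 cannot be omitted under (A1)–(A3) alone.
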